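# Naive Feature Selection beyond the Duality Gap: Sparse Naive Bayes to within One Nat in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse multinomial naive Bayes selects $k$ out of $m$ features by maximum likelihood. Its convex relaxation is solvable in nearly linear time, but leaves an error that can grow in proportion to the length of the corpus. We ask what it costs to remove this error. For two classes, we give a randomized algorithm that attains a fraction $1-\varepsilon$ of the optimal likelihood gain in time $\tilde O(m+1/\varepsilon)$, for every $k$ and with no extra features. The sparse likelihood can therefore be maximized to within one nat in time nearly linear in the length of the corpus. For any fixed number $r$ of classes, we give a deterministic algorithm running in time $m^{O(r)}\varepsilon^{-(r-1)/2}$. Any smaller exponent of $1/\varepsilon$ would improve the classical linear dependence on the target in Subset Sum.

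## 1. Introduction

Naive Bayes is trained by counting, so it costs no more than reading the data. Askari, d'Aspremont and El Ghaoui [3] turned it into a feature selection method by seeking the most likely model whose decision rule uses only $k$ features. For the multinomial model they derived a one-dimensional convex relaxation, and bounded its duality gap by the contribution of four features.

The user cannot reduce this error. It is homogeneous in the word counts, so it can grow linearly with the corpus length $N$ (Example 2.3). Likelihood ratio tests and information criteria, on the other hand, turn on differences of a few nats. Can the sparse likelihood be maximized to that accuracy for about the cost of reading the corpus?

One nat can be a relative error of order $1/N$. A general polynomial bound in $m$ and $1/\varepsilon$ therefore does not answer the question, and neither does $O(m/\varepsilon)$. We prove the following.

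- For two classes, relative error $\varepsilon$ can be reached in time $\tilde O(m+1/\varepsilon)$ (Theorem 3.1). One nat thus costs $\tilde O(N)$. In time $\tilde O(m)$ we already get relative error $1/m$, where the bound of [3] gives $4/k$.
- For $r$ classes, relative error $\varepsilon$ can be reached deterministically in time $m^{O(r)}\varepsilon^{-(r-1)/2}$ (Theorem 4.1).
- A smaller exponent, for any $r$, would solve Subset Sum with $n$ items and target $T$ in time $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ (Theorem 4.2).

Both algorithms use the fact that features interact only through a smooth, concave, homogeneous function of their total counts. To compare two partial solutions, it is enough to complete them with a few artificial count vectors, which we call probes. Homogeneity removes one dimension from the set of probes. Concavity and smoothness make the loss quadratic in their spacing.

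**Related Work on Duality Gaps.** Shapley–Folkman bounds have been refined and made constructive in [4, 9, 10, 13, 17]. These works estimate the gap, or construct points that match the estimate. We know of no published algorithm for sparse multinomial naive Bayes with a prescribed accuracy. The closest problem we know is that of maximizing the sum of squared distances among $k$ points. Cevallos, Eisenbrand and Morell [7] give an approximation scheme for it in fixed dimension, with running time exponential in a power of $1/\varepsilon$, and prove it NP-hard. Our forced features are analogous to their outliers. Our reduction follows their idea of making all items equally valuable, so that only their sum matters.

**Related Work on Approximation Schemes.** Knapsack has schemes running in time $\tilde O(n+\varepsilon^{-2})$ [8, 15]. From that literature we borrow two-level color coding [5] and the use of randomization to concentrate partial sums [6, 12]. The probes adapt Dudley's approximation of convex bodies [11], which is also used for geometric coresets [2]. A $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ algorithm for Subset Sum was excluded in [1] under the Strong Exponential Time Hypothesis. Algorithms contradicting that hypothesis have recently been announced (see [14]), so we state Theorem 4.2 as an unconditional reduction.

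## 2. Background on Sparse Naive Bayes

### 2.1 Notation

For a vector $x\ge0$, we write $|x|$ for the sum of its entries and $s_k(x)$ for the sum of the $k$ largest. Vector inequalities are entrywise, and logarithms are natural. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ when also $b\lesssim a$. The notation $\tilde O$ hides powers of $\log(N/\varepsilon)$. Arithmetic operations, comparisons, logarithms, square roots and integer parts have unit cost. They are applied only to numbers of polynomial magnitude.

### 2.2 Data Setup

There are $r$ classes and $m$ features. Feature $i$ occurs $f_{ij}$ times in class $j$. The counts are positive integers, as they are after Laplace smoothing. Positive rational data can be scaled to this form. Put $f_i=(f_{i1},\dots,f_{ir})$, $f(S)=\sum_{i\in S}f_i$ and $N=|f([m])|$. The training problem is

$$
\max\ \sum_{i,j}f_{ij}\log\theta^j_i \tag{SMNB}
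$$

over probability vectors $\theta^1,\dots,\theta^r$ on $[m]$ that agree outside some set $S$ of at most $k$ features. For $r=2$ this is the problem of [3].

For fixed $S$, all classes give $S$ the same mass, and the optimum is

$$
\theta_i^j=\frac{|f_i|}{N}\quad(i\notin S),\qquad 
\theta_i^j=\frac{|f(S)|}{N}\,\frac{f_{ij}}{f(S)_j}\quad(i\in S).
$$

Its *gain* in log-likelihood over the model with $S=\emptyset$ is

$$
G(S)=H(f(S))-\sum_{i\in S}H(f_i),\qquad H(x)=\sum_jx_j\log\frac{|x|}{x_j}.
$$

We write $\phi=\phi(k)=\max_{|S|\le k}G(S)$.

The function $H$ is concave and homogeneous of degree one. For $q>0$, define

$$
P_q(x)=\nabla H(q)^\top x-H(x)=\sum_jx_j\log\frac{x_j/|x|}{q_j/|q|}\ge0 .
$$

For every $q$ we have

$$
G(S)=\sum_{i\in S}P_q(f_i)-P_q(f(S)), \tag{1}
$$

$$
J(x,y):=H(x+y)-H(x)-H(y)=P_q(x)+P_q(y)-P_q(x+y). \tag{2}
$$

Hence $0\le J(x,y)\le P_q(x)+P_q(y)$, with equality on the right when $q=x+y$. In particular $P_q$ is subadditive and $G$ is monotone. We fix an optimal set $S^*$ with exactly $k$ elements and put $z^*=f(S^*)$. We assume that $2\le k\le m$ and that the $f_i$ are not all proportional, since otherwise the problem is trivial.

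The vector $d_q(x)=x-(x_r/q_r)q$ measures the deviation of $x$ from the direction $q$.

**Lemma 2.1.** *If $0<x\le\mu q$, then for every $j<r$,*

$$
\frac{d_q(x)_j^2}{2\mu q_j(1+q_j/q_r)}\ \le\ P_q(x)\ \le\ \frac{q_r}{x_r}\sum_l\frac{d_q(x)_l^2}{q_l}.
$$

**Proof.** The function $D(u,v)=u\log(u/v)-u+v$ satisfies

$$
\frac{(u-v)^2}{2\max(u,v)}\le D(u,v)\le\frac{(u-v)^2}{v}. \tag{3}
$$

We have $P_q(x)=\min_{t>0}\sum_lD(x_l,tq_l)$, with the minimum at $t=|x|/|q|\le\mu$. Taking $t=x_r/q_r$ gives the upper bound. At the minimum, put $e=x-tq$. Then $\sum_le_l^2/q_l\le2\mu P_q(x)$. The lower bound follows by applying Cauchy–Schwarz to $d_q(x)_j=e_j-(q_j/q_r)e_r$. ∎

### 2.3 The Convex Relaxation

Let $r=2$ and $h_i(\alpha)=P_{(\alpha,1-\alpha)}(f_i)$. Measured as a gain, the relaxation of [3] is

$$
\psi=\psi(k)=\min_{0<\alpha<1}s_k(h(\alpha)).
$$

It selects the $k$ largest entries of $h$ at the minimizer. By (1), $\phi\le\psi$. We use the quality estimate of [3], which states that $\psi(k-4)\le\phi(k)$ for $k\ge4$.

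**Lemma 2.2.** *We have $\psi-\phi\le4\psi/k$, $\psi\le8\phi$ and $\phi\ge N^{-4}/2$. In time $\tilde O(m)$ one can find $\alpha\in[1/N,1-1/N]$ such that $\bar\psi:=s_k(h(\alpha))\le(1+1/k)\psi$.*

**Proof.** The first bound is trivial for $k\le4$, and otherwise follows from $s_{k-4}\ge(1-4/k)s_k$. It implies the second for $k\ge8$.

For smaller $k$, note that $\min_\alpha(h_i+h_{i'})=G(\{i,i'\})\le\phi$ for $i\ne i'$. The intervals $\{\alpha:h_i(\alpha)\le\phi\}$ thus meet pairwise, so they have a common point. This gives $\psi\le k\phi$.

If $f_i,f_{i'}$ are not proportional and $q=f_i+f_{i'}$, then $|d_q(f_i)_1|\ge1/N$. Lemma 2.1 gives $\phi\ge P_q(f_i)\ge N^{-4}/2$.

Finally, each $h_i$ is convex with its minimizer in $[1/N,1-1/N]$, and $s_k(h)$ is $N^2$-Lipschitz on this interval. So $O(\log N)$ bisection steps suffice. ∎

**Example 2.3.** Let $k=3$, and let the count vectors be $M$ times

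$$
(2,1),\quad(2,1),\quad(1,2),\quad(1,2),\quad(5,7).
$$

At $\alpha=1/2$, the first four values of $h$ equal $0.1699M$ and the fifth is $0.1674M$, to four decimals. The one-sided derivatives of $s_3(h)$ have opposite signs there, so $1/2$ is the unique minimizer. However ties are broken, the relaxation selects three of the first four features and gains $0.4540M$. The set $\{1,2,5\}$ gains $0.5072M$. The loss is thus proportional to $N=24M$.

## 3. Two-Class Case

**Theorem 3.1 (Sparse naive Bayes in nearly linear time).** *Let $r=2$ and $\varepsilon\in(0,1)$. There is a randomized algorithm, running in time $\tilde O(m+1/\varepsilon)$, that returns a set $S$ of at most $k$ features such that*

$$
G(S)\ge(1-\varepsilon)\,\phi
$$

*with probability at least $1-1/N$. In particular, (SMNB) can be solved to within $\Delta$ nats in time $\tilde O(m+N/\Delta)$.*

The last assertion follows from $\phi\le N\log2$. We first use the relaxation to express the objective as a small sum of nonnegative terms. We then show how to shorten lists of partial solutions, and finally merge these lists along a random tree. Put $L=\lceil\log_2N\rceil$.

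### 3.1 A Reference Vector

**Lemma 3.2.** *In time $\tilde O(m)$ one can compute a number $\Lambda$ with $2\psi/k\le\Lambda\lesssim L^2\phi/k$, and $O(L^2)$ vectors in $[1/N,2N]^2$, such that one of these vectors $Z$ has the following properties.*

1. *$0.8Z\le z^*\le1.2Z$.*
2. *Among features with $f_i\le2Z$, the $k$ largest values of $P_Z(f_i)$ sum to at most $\phi+\Lambda$.*

**Proof.** Let $\beta=(\alpha,1-\alpha)$, with $\alpha$ from Lemma 2.2. Let $\Lambda$ be a large constant times $L^2\bar\psi/k$. Take all vectors $a\beta$ and $(a,b)$, where $a$ and $b$ are powers of $1.01$ in $[1,2N]$.

Suppose that $z_j^*/(|z^*|\beta_j)\in[0.9,1.1]$ for both $j$. Then some $Z=a\beta$ has property 1. It has property 2 because $P_Z=P_\beta$ and $\bar\psi\le\phi+5\psi/k$.

Otherwise, (3) and (1) give

$$
\min_jz_j^*\lesssim P_\beta(z^*)\le\bar\psi-\phi\le5\psi/k.
$$

Since $H(z^*)\le\log(eN)\min_jz_j^*$, we obtain $\psi/8\le\phi\le H(z^*)\lesssim L\psi/k$. In particular $k\lesssim L$. Choose $Z=(a,b)$ with $z^*\le Z\le1.01z^*$. For $f_i\le2Z$,

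$$
P_Z(f_i)\le\nabla H(Z)^\top f_i\le2H(Z)\lesssim L\psi/k.
$$

Any $k$ of these values therefore sum to $O(L^2\psi/k)$, which is at most $\Lambda$. ∎

The algorithm tries all these vectors, and we analyze the good one. Discard the features that violate $f_i\le2Z$, and order the classes so that $Z_1\le Z_2$. Write $P=P_Z$ and $h_i=P(f_i)$, and define the linear forms

$$
\sigma(x)=\frac{x_2}{Z_2},\qquad d(x)=x_1-\sigma(x)Z_1,\qquad \mu(x)=\frac{x_1}{Z_1}+\frac{x_2}{Z_2}.
$$

Thus $x=\sigma(x)Z+d(x)e_1$, where $e_1=(1,0)$. Lemma 2.1 gives

$$
d(x)^2\le4Z_1\,\mu(x)P(x)\qquad(x\ge0). \tag{4}
$$

Let $S_0$ index the $k$ largest $h_i$, and let $\lambda$ be the smallest of these. By (1), the *regret* of a $k$-set $S$ is

$$
R(S):=s_k(h)-G(S)=\sum_{i\in S\triangle S_0}|h_i-\lambda|+P(f(S)). \tag{5}
$$

Lemma 3.2 gives $R(S^*)\le\Lambda$ and $s_k(h)\le k\Lambda$, so $\lambda\le\Lambda$. The set of *forced* features $F=\{i:h_i>2\Lambda\}$ is therefore contained in $S_0\cap S^*$. Put $k'=k-|F|\ge1$. Reference vectors for which fewer than $k$ features remain, or $|F|\ge k$, are skipped.

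### 3.2 Thinning

Suppose the features outside $F$ are partitioned into $n$ blocks, some possibly empty. An *option* for a block $V$ is a subset $U\subseteq V$. Its vector, cost and size are

$$
x_U=f(U)+\frac{f(F)}n,\qquad c_U=\sum_{i\in U\triangle(S_0\cap V)}|h_i-\lambda|,
$$

$$
\kappa_U=c_U+\frac{d(x_U)^2}{Z_1}+\Lambda\mu(x_U)+\frac{2\Lambda}n .
$$

Vectors and costs add when blocks are merged in pairs and $n$ is halved. A choice of one option per block, with $k'$ features in total, defines a $k$-set containing $F$. Its regret is $\sum c_U+P(\sum x_U)$.

Fix $\gamma,\delta\in(0,10^{-4}]$. Two options for a block are *similar* if they have the same cardinality and the same value of $\lfloor\log_{1+\gamma}(\cdot)\rfloor$ for each of the four numbers

$$
(x_U)_1,\qquad (x_U)_2,\qquad c_U+\Lambda/n,\qquad d(x_U)^2/Z_1+\Lambda/n .
$$

Here $\log0=-\infty$. Similar options have sizes within a factor $1+\gamma$.

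**Lemma 3.3.** *Let $\mathcal X$ be a set of similar options. In time $O(|\mathcal X|+\delta^{-1/2})$, up to logarithmic factors, one can find a subset $\mathcal X'$ of $O(\delta^{-1/2}\log 2n)$ options with the following property. For every $U\in\mathcal X$ and every $z\ge x_U$ with $Z/2\le z\le2Z$ and $P(z)\le2\Lambda$, some $U'\in\mathcal X'$ satisfies*

$$
c_{U'}+P(z-x_U+x_{U'})\le c_U+P(z)+O(\delta\kappa_U). \tag{6}
$$

**Proof.** *Construction.* Let $\kappa$ be the largest size in $\mathcal X$. Choose two *anchors* in $\mathcal X$, with the smallest and the largest value of $d(x_U)$. Consider each anchor $A$, and each power of two $t\in[1/(32n),1/4]$ such that

$$
-tZ/100\le x_W-x_A\le tZ/100\qquad\text{for all }W\in\mathcal X. \tag{7}
$$

Put $\rho=\sqrt\delta\,\min(\sqrt{t\kappa Z_1},\,tZ_1)$. The *probes* for $(A,t)$ are

$$
y=tZ+ue_1-x_A,\qquad u\in\rho\mathbb Z,\quad |u|\le C\rho/\sqrt\delta,\quad u\ge-0.9\,tZ_1,
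$$

where $C$ is a large constant. By (7), $x_W+y>0$ for all $W\in\mathcal X$. Let $\mathcal X'$ consist of the anchors and, for each probe, one minimizer of $c_W+P(x_W+y)$. It has the stated cardinality.

*Choice of scale.* Fix $U$ and $z$, and write $x=x_U$ and $T=d(z)$. We have $|T|\le2Z_1$, and $T^2\le32Z_1\Lambda$ by (4). Let $t$ be the largest power of two with $t\le1/4$ and $tT^2\le\kappa Z_1$. Since $\mu(x)\le4$,

$$
t\ge\min\Big(\frac14,\frac{\kappa}{64\Lambda}\Big)\ge\max\Big(\frac1{32n},\frac{\mu(x)}{64}\Big).
$$

The vectors of two members of $\mathcal X$ differ entrywise by at most $\gamma x\le\gamma\mu(x)Z\le64\gamma tZ$. So (7) holds for both anchors.

*Choice of anchor.* We show that either an anchor satisfies (6), or some anchor $A$ has

$$
a:=|d(x-x_A)|\lesssim\sqrt{t\kappa Z_1}. \tag{8}
$$

We always have $a\le2\sqrt{\kappa Z_1}$. If $T^2\le16\kappa Z_1$, then $t\ge1/16$ and (8) follows.

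Otherwise, take the anchor with the smallest $d$ if $T>0$, and the one with the largest $d$ if $T<0$. Along the segment from $z$ to $z-x+x_A$, the value of $d$ moves from $T$ toward zero by $a\le|T|/2$. The segment lies between $Z/3$ and $3Z$.

In the coordinates $(\sigma,d)$ we have $P=\sigma\,p(d/\sigma)$, where $p(\xi)=P(Z+\xi e_1)$. Here $p(0)=p'(0)=0$, and

$$
p''(\xi)=\frac{Z_2}{(Z_1+\xi)(Z_1+Z_2+\xi)}\asymp\frac1{Z_1}\qquad\text{when } Z_1/9\le Z_1+\xi\le9Z_1 .
$$

On the segment, $\partial_dP=p'$ thus has the sign of $T$ and modulus $\gtrsim|T|/Z_1$. Also $|\partial_\sigma P|=|p-\xi p'|\lesssim T^2/Z_1\lesssim\Lambda$. Since $c_A\le\kappa$ and $\Lambda|\sigma(x_A-x)|\le\Lambda\mu(x)\le\kappa$, there is a constant $C'$ with

$$
c_A+P(z-x+x_A)-c_U-P(z)\le C'\kappa-\frac{a|T|}{C'Z_1}.
$$

If the right side is nonpositive, then $A$ satisfies (6). If not, $a\lesssim\kappa Z_1/|T|$. This gives (8), because $t>\kappa Z_1/(2T^2)$.

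*Choice of probe.* Assume (8), and put

$$
\nu=\frac{t+\sigma(x-x_A)}{\sigma(z)}\in[0.49t,\,2.02t],\qquad u^*=\nu T-d(x-x_A).
$$

By (8) and $tT^2\le\kappa Z_1$, we have $|u^*|\lesssim\sqrt{t\kappa Z_1}$. By (7) and $|T|\le2Z_1$, we also have $|u^*|\lesssim tZ_1$. Hence $|u^*|\lesssim\rho/\sqrt\delta$.

Let $u$ be the multiple of $\rho$ nearest to $u^*$, and let $y=tZ+ue_1-x_A$. Then

$$
v:=x+y=\nu z+(u-u^*)e_1,\qquad w:=z-v=(1-\nu)z-(u-u^*)e_1>0 .
$$

The first coordinate of $v$ gives $tZ_1+u\ge\nu z_1-\rho-tZ_1/100\ge0.1\,tZ_1$, so $y$ is a probe. Let $U'$ be the option kept for it, and put $v'=x_{U'}+y$. By (2),

$$
c_{U'}+P(v'+w)-c_U-P(v+w)=\big[c_{U'}+P(v')-c_U-P(v)\big]+J(v,w)-J(v',w).
$$

The bracket is nonpositive and $J(v',w)\ge0$. Lemma 2.1 gives

$$
J(v,w)\le P_z(v)+P_z(w)\le\frac{\rho^2}{z_1}\Big(\frac1\nu+\frac1{1-\nu}\Big)\lesssim\delta\kappa .
$$

This proves (6).

*Running time.* Fix $(A,t)$. Write $x_W+y=(a_W+u,\,b_W)$ and $g_W(u)=c_W+P(x_W+y)$. The derivative of $g_W-g_{W'}$ has the sign of the affine function

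$$
(a_W+u)\,b_{W'}-(a_{W'}+u)\,b_W .
$$

So $g_W-g_{W'}$ is monotone on each side of one explicit point. Break ties by a fixed order. Along the list of probes, the winner between two options then changes at most twice, at positions found by binary search.

Consequently, the successive minimizers among any $j$ options contain no subsequence $W,W',W,W'$. They form a Davenport–Schinzel sequence of order two, whose length is at most $2j-1$ [16]. The sequences for two halves of a family can thus be merged with $O(j)$ binary searches. Divide and conquer finds all minimizers in the stated time. ∎

To *thin* a list of options, we split it into similarity classes and apply Lemma 3.3 to each. Below we take $1/\gamma\lesssim L$, and the nonzero numbers defining similarity lie between $N^{-O(1)}$ and $N^{O(1)}$. There are then $\tilde O(1)$ classes of each cardinality. A thinned list has $\tilde O(\delta^{-1/2})$ options of each cardinality.

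### 3.3 Merging

Let $n_0\in[k,2k)$ be a power of two, let $\ell=\lceil\log_2(100n_0)\rceil$, and let $b\in[4\ell^2,8\ell^2)$ be a power of two. For a large constant $C_1$, set

$$
\gamma=\frac1{C_1L},\qquad\delta=\frac{\min(1,\ \varepsilon\bar\psi/\Lambda)}{C_1L^3}.
$$

To *merge* two lists is to form all unions of one option from each. An option is stored as its cardinality, vector and cost, with pointers to its two parts.

**Algorithm 1** (for one reference vector).

1. Assign the features outside $F$ independently and uniformly to $n_0$ bins.
2. For each bin, perform the following $\ell$ times independently, and take the union of the resulting lists.
   - Assign its features independently and uniformly to $b$ blocks, so that $n=bn_0$.
   - Give each block the list consisting of the empty set and its singletons, and thin it.
   - Merge these lists along a complete binary tree. After each merge, discard options with more than $2\ell$ features and thin.
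3. The bins now form $n=n_0$ blocks. While $n>1$, pair the blocks by a uniformly random perfect matching, halve $n$, and merge the paired lists. Discard options with $\big||U|-k'/n\big|>\ell\sqrt{n_0/n}$ and thin.
4. Return the set $F\cup U$ of least regret among final options with $|U|=k'$. Return $\emptyset$ if there is none.

**Proof of Theorem 3.1.** *Running time.* Steps 1 and 2 take time $\tilde O(m+n_0/\delta)$. In Step 3, a list at a level with $n$ blocks has $\tilde O(\sqrt{n_0/(n\delta)})$ options. Merging and thinning therefore cost $\tilde O(n_0/\delta)$ per level. Since $\Lambda\lesssim L^2\bar\psi/k$, we have $n_0/\delta=\tilde O(k+1/\varepsilon)$.

*Cardinalities.* Consider the following two events.

- (a) Every block $V$ at a level with $n\le n_0$ satisfies $\big||V\cap S^*|-k'/n\big|\le\ell\sqrt{n_0/n}$.
- (b) In every bin, some repetition of Step 2 puts the features of $S^*$ in distinct blocks.

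The matchings are independent of Step 1, so $|V\cap S^*|$ is binomial with mean $k'/n\le n_0/n$. By Bernstein's inequality, each of the fewer than $2n_0$ blocks violates (a) with probability at most $2\exp(-\ell^2/(2+2\ell/3))\le2e^{-\ell}$. A bin satisfying (a) has at most $2\ell$ features of $S^*$, and each repetition separates them with probability at least $1/2$. So both events hold except with probability $4n_0e^{-\ell}+n_02^{-\ell}\le0.05$.

*Tracking a solution.* If the bins satisfy (a) and (b), fix a successful repetition in each bin. Start with the options $S^*\cap V$ in the resulting $bn_0$ blocks. At each level, replace the tracked options one at a time by options surviving the thinning. For this we use Lemma 3.3, with $z$ the current sum of all tracked vectors. Then pass to the next level by taking unions.

Replacements preserve cardinality, so under (a) no tracked option is discarded. At the start of each level, put

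$$
Q=\sum_{U\text{ tracked}}d(x_U)^2/Z_1 .
$$

We stop tracking if a tracked option is discarded, or if $Q>C_2L^2\Lambda$ for a constant $C_2$ chosen below.

We claim that until we stop, $Z/2\le z\le2Z$ and the tracked set has regret

$$
R\le R(S^*)+\min(\Lambda,\varepsilon\phi)\le2\Lambda. \tag{9}
$$

There are $O(L)$ levels, and each changes the entries of $z$ by a factor of at most $1+\gamma$. With Lemma 3.2, this proves the bounds on $z$ when $C_1$ is large.

While (9) holds, we have $P(z)\le2\Lambda$, so Lemma 3.3 applies. The sizes at the start of a level sum to at most $2\Lambda+Q+4\Lambda+2\Lambda$. All replacements together thus add $O(C_2\delta L^3\Lambda)$ to the regret. This is at most $\min(\Lambda,\varepsilon\phi)$ when $C_1$ is large in terms of $C_2$, and (9) follows by induction.

*Bounding $Q$.* At levels with $n\ge n_0$, a tracked option has at most $2\ell$ features. Subadditivity gives $P(f(U))\le4\ell\Lambda$ and $P(f(F))\le k\Lambda$. By (4) and $\mu(z)\le4$,

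$$
Q\lesssim\sum_U\mu(f(U))\,\ell\Lambda+\frac{\mu(f(F))\,k\Lambda}{n}\lesssim L\Lambda .
$$

Now consider a level with $2\le n\le n_0$. By similarity, the replacements raise $Q$ to at most $(1+\gamma)Q+\gamma\Lambda$. The next matching is independent of the current tracked options, and it joins any two given blocks with probability $1/(n-1)$. The expected further increase is therefore

$$
\frac{d(z)^2-\sum_Ud(x_U)^2}{(n-1)Z_1}\le\frac{d(z)^2}{Z_1}\le32\Lambda ,
$$

by (4) and (9). Set $Q=0$ at levels that the tracking does not reach. Successive values then satisfy $\mathbb E\,Q_{\rm next}\le(1+\gamma)\mathbb E\,Q+33\Lambda$. So $\mathbb E\,Q\lesssim L\Lambda$ at every level, with a constant independent of $C_1$ and $C_2$. For $C_2$ large, Markov's inequality and a union bound show that $Q$ ever exceeds $C_2L^2\Lambda$ with probability at most $0.05$.

With probability at least $0.9$, the tracked option therefore reaches Step 4. By (5) and (9), the output then has gain at least $(1-\varepsilon)\phi$. We run the algorithm $L$ times for each reference vector and return the best set. ∎

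## 4. Multiclass Case

A direct dynamic program for $r$ classes guesses the class proportions of $z^*$ and records the deviation of each partial solution from them. Both need resolution about $\sqrt\varepsilon$ in $r-1$ dimensions, which gives $\varepsilon^{-(r-1)}$ states. Probes let states with different guesses eliminate one another, and this halves the exponent.

### 4.1 Upper Bound

**Theorem 4.1 (Multiclass sparse naive Bayes).** *For fixed $r\ge2$ and any $\varepsilon\in(0,1)$, a set of at most $k$ features with gain at least $(1-\varepsilon)\phi$ can be found deterministically in time $m^{O(r)}\varepsilon^{-(r-1)/2}$.*

**Proof.** *Normalization.* We try all nonempty sets $F$ of at most $\min(r,k)$ features and keep the best result. We may thus assume that $F\subseteq S^*$ contains, for each class, a feature of $S^*$ with the largest count in that class.

Put $Z=f(F)$, order the classes so that $Z_r$ is largest, and let $\sigma(x)=x_r/Z_r$. The *candidates* are the features $i\notin F$ with $f_i\le Z$. They include $S^*\setminus F$. Any set $S$ consisting of $F$ and some candidates has $Z\le f(S)\le mZ$. Let

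$$
\Omega=\max_{i\text{ candidate},\ j<r}\ d_Z(f_i)_j^2/Z_j ,
$$

with $\Omega=0$ if there are no candidates. If $|F|=k$ or $\Omega=0$, then $F$ is optimal.

Otherwise, take a candidate $i$ and put $q=Z+f_i$. Then $d_q(Z)=-d_Z(f_i)/(1+\sigma(f_i))$, and Lemma 2.1 gives

$$
\phi\ge J(Z,f_i)\ge P_q(Z)\ge\frac{d_Z(f_i)_j^2}{48Z_j}.
$$

Hence $\Omega\le48\phi$. Set

$$
\eta=\frac{\varepsilon\Omega}{2000\,rm^3},\qquad\zeta=36\,rm^3\eta\le\varepsilon\phi,\qquad
\rho_j=\min\Big(\sqrt{\eta Z_j},\ \frac{Z_j}{100m^2}\Big).
$$

A *direction* is a vector $q$ with $q_r=Z_r$ such that, for $j<r$,

$$
q_j\in\rho_j\mathbb Z,\qquad \frac{Z_j}{2m}\le q_j\le2mZ_j,\qquad|q_j-Z_j|\le2m\sqrt{\Omega Z_j}.
$$

For any direction $q$ and any $x>0$, Lemma 2.1 shows that

$$
\sigma(x)\ge\tfrac12\ \text{ and }\ |d_q(x)_j|\le3m\rho_j\ \text{ for all }j<r\quad\Longrightarrow\quad P_q(x)\le\zeta. \tag{10}
$$

*Algorithm.* A *state* is a pair $(q,U)$, where $q$ is a direction and $U$ is a set of at most $k-|F|$ candidates. Its *probe* $y$ is the vector

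$$
\big(\sigma(f(U))+\tfrac12\big)\,q-f(U), \tag{11}
$$

with each coordinate $j<r$ rounded up to a multiple of $\rho_j$. Its *key* is $(|U|,y)$.

Start with all states $(q,\emptyset)$. For each candidate $i$ in turn, add the states $(q,U\cup\{i\})$ that extend current states, and then prune as follows.

- (i) Among states with the same key and direction, keep one maximizing $\sum_{i\in U}P_q(f_i)$.
- (ii) Among the remaining states with a given key, let the *leader* $(q',U')$ maximize $H(f(U)+y)-\sum_{i\in U}H(f_i)$. Delete those with $|q_j-q'_j|>100\,rm^3\sqrt{\eta Z_j}$ for some $j$.

At the end, return the best set $F\cup U$.

*Running time.* The vector (11) equals

$$
Z/2+\big(\sigma(f(U))+\tfrac12\big)(q-Z)-d_Z(f(U)).
$$

Its $j$th coordinate thus ranges over an interval of length $O(m^2)\min(\sqrt{\Omega Z_j},Z_j)$. Such an interval contains $m^{O(1)}\varepsilon^{-1/2}$ multiples of $\rho_j$. So there are $m^{O(r)}\varepsilon^{-(r-1)/2}$ keys, and the same bound holds for directions.

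After pruning, $q_j$ takes $O(rm^3)$ values within each key. This follows from (ii) if $\rho_j=\sqrt{\eta Z_j}$, and from $q_j\le2mZ_j$ otherwise. Each key therefore holds $m^{O(r)}$ states, which gives the stated time.

*Correctness.* Let $q$ be obtained by rounding $z^*/\sigma(z^*)$ to the grid. It is a direction, and $|d_q(z^*)_j|\le m\rho_j$. We claim that after $t$ candidates there is a state $(q,U)$ with the following property. The set $S$ formed by $F$, $U$ and the unprocessed candidates in $S^*$ has $k$ elements, and

$$
\sum_{i\in S}P_q(f_i)\ge\phi,\qquad|d_q(f(S))_j|\le(m+t)\rho_j\quad(j<r). \tag{12}
$$

By (1) and (10), this implies $G(S)\ge\phi-\zeta$. The claim therefore proves the theorem.

It holds initially by (1). When the next candidate is processed, we extend $U$ exactly if that candidate is in $S^*$, which leaves $S$ unchanged. Rule (i) can only increase the sum in (12). It changes $d_q(f(S))_j$ by less than $\rho_j$, because (11) also equals $q/2-d_q(f(U))$. It remains to show that rule (ii) spares this state.

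Let $(q',U')$ be the leader of its key. Put

$$
v=f(U)+y,\qquad v'=f(U')+y,\qquad w=f(S)-v,\qquad S'=(S\setminus U)\cup U'.
$$

Each of $v,v',w$ has $\sigma\ge1/2$; for $w$, this uses $F\subseteq S\setminus U$. Moreover,

$$
0\le d_q(v)_j\le\rho_j,\qquad0\le d_{q'}(v')_j\le\rho_j,\qquad|d_q(w)_j|\le3m\rho_j<q_j/2. \tag{13}
$$

So all three vectors are positive, and (10) gives $J(v,w)\le2\zeta$. Since $S'$ is feasible and $U'$ is the leader,

$$
\zeta\ge G(S')-G(S)\ge J(v',w)-J(v,w).
$$

With $z'=v'+w=f(S')$, it follows that $P_{z'}(v')+P_{z'}(w)=J(v',w)\le3\zeta$. As $Z\le z'\le mZ$, Lemma 2.1 bounds both $d_{z'}(v')_j^2$ and $d_{z'}(w)_j^2$ by $12m^2\zeta Z_j$. Therefore

$$
\Big|\frac{v'_j}{\sigma(v')}-\frac{w_j}{\sigma(w)}\Big|
=\Big|\frac{d_{z'}(v')_j}{\sigma(v')}-\frac{d_{z'}(w)_j}{\sigma(w)}\Big|
\le4\sqrt{12m^2\zeta Z_j}\le84\,rm^3\sqrt{\eta Z_j}.
$$

By (13), the two quotients on the left are within $2\rho_j$ of $q'_j$ and within $6m\rho_j$ of $q_j$, respectively. Hence $|q_j-q'_j|\le100\,rm^3\sqrt{\eta Z_j}$, and the state survives. ∎

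### 4.2 Optimality of the Exponent

In Subset Sum, one is given $n$ positive integers and asks whether some of them sum to a target $T$. The classical dynamic program takes time $O(nT)$. We know of no algorithm that is polynomial in $n$ and has a smaller exponent of $T$.

**Theorem 4.2.** *Fix $r\ge2$ and $a>0$. Suppose that for $r$ classes, a feasible set with gain at least $(1-\varepsilon)\phi$ can always be found in time $(m\log N)^{O(1)}\varepsilon^{-a}$. Then Subset Sum can be solved, in the same model of computation, in time $(n\log 2T)^{O(1)}\,T^{2a/(r-1)}$.*

**Proof.** Discard the integers larger than $T$. Write the others as vectors of $r-1$ digits in base $B=\lfloor T^{1/(r-1)}\rfloor+1$. A subset sums to $T$ exactly when its digit vectors sum to some $\tau\in\{0,\dots,nB-1\}^{r-1}$ with $\sum_j\tau_jB^{j-1}=T$. Each coordinate of $\tau$ is determined modulo $B$ by the earlier ones, and the last is determined exactly. We can thus list the at most $n^{r-2}$ possibilities.

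Fix $\tau$. Take the digit vectors together with $-\tau$, and append to each a coordinate making its entries sum to zero. This gives $m\le n+1$ nonzero integer vectors $u_i$, of Euclidean norm at most $W=2rnB$. Write $u(S)=\sum_{i\in S}u_i$. Then $\tau$ is attained if and only if $u(S)=0$ for some nonempty $S$. Set

$$
\omega=\frac1{mW^2},\qquad K=32m^2W^2,\qquad f_i=K\|u_i\|^2\,\mathbf 1+u_i .
$$

These counts are positive integers. If $\mathbf 1^\top u=0$ and $\|u\|\le g/K$, Taylor's formula shows that $P_{\mathbf 1}(g\mathbf 1+u)=\sum_jD(g+u_j,g)$ equals $\|u\|^2/(2g)$ up to relative error $2/K$. This applies to each $f_i$ and each $f(S)$, since $\|u_i\|\ge1$. By (1), for nonempty $S$,

$$
\left|\,2K\,G(S)-|S|+\frac{\|u(S)\|^2}{\sum_{i\in S}\|u_i\|^2}\right|\le\frac{4m}K=\frac\omega8 .
$$

Here we used that the fraction is at most $|S|$, by Cauchy–Schwarz.

A $k$-set with $u(S)=0$ thus has $2KG(S)\ge k-\omega/8$. Every other set of at most $k$ features has $2KG(S)\le k-7\omega/8$. With $\varepsilon=\omega/(2m)$, the algorithm must therefore return a zero-sum $k$-set if one exists. We try every $k\ge2$ and every $\tau$. The time bound follows from $1/\varepsilon=O(n^4T^{2/(r-1)})$ and $\log N=O(\log 2nT)$. ∎

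## 5. Conclusion

For two classes, the error left by the convex relaxation of sparse naive Bayes can be reduced to one nat in time nearly linear in the length of the corpus. When polynomial dependence on the number of features is allowed, accuracy $\varepsilon$ costs $\varepsilon^{-(r-1)/2}$ for $r$ classes. Lowering this exponent would require a corresponding advance on Subset Sum.

These are worst-case results. The logarithmic factors in Theorem 3.1 are large, and we have not tested the algorithms experimentally. We also do not know the best exponent of $1/\varepsilon$ in a bound of the form $\tilde O(m+\varepsilon^{-a})$ for two classes. Theorem 3.1 achieves $a=1$, while Theorem 4.2 is an obstruction only below $a=1/2$.

## References

1. A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and bicriteria path. *SODA*, 2019.
2. P. K. Agarwal, S. Har-Peled, K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 2004.
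3. A. Askari, A. d'Aspremont, L. El Ghaoui. Naive feature selection: a nearly tight convex relaxation for sparse naive Bayes. arXiv:1905.09884.
4. Y. Bi, A. Tang. Duality gap estimation via a refined Shapley–Folkman lemma. *SIAM J. Optim.*, 2020.
5. K. Bringmann. A near-linear pseudopolynomial time algorithm for Subset Sum. *SODA*, 2017.
6. K. Bringmann, A. Cassis. Faster 0-1-knapsack via near-convex min-plus-convolution. *ESA*, 2023.
7. A. Cevallos, F. Eisenbrand, S. Morell. Diversity maximization in doubling metrics. arXiv:1809.09521.
8. L. Chen, J. Lian, Y. Mao, G. Zhang. A nearly quadratic-time FPTAS for knapsack. *STOC*, 2024.
9. S. S. Dey, J. Xu. Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective. arXiv:2601.19003.
10. B. Dubois-Taine, A. d'Aspremont. Frank–Wolfe meets Shapley–Folkman: a systematic approach for solving nonconvex separable problems with linear constraints. *Math. Program.*, 2025.
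11. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
12. Q. He, Z. Xu. Simple and faster algorithms for knapsack. *SOSA*, 2024.
13. T. Kerdreux, I. Colin, A. d'Aspremont. Stable bounds on the duality gap of separable nonconvex optimization problems. *Math. Oper. Res.*, 2023.
14. M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668.
15. X. Mao. $(1-\varepsilon)$-approximation of knapsack in nearly quadratic time. *STOC*, 2024.
16. M. Sharir, P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.
17. M. Udell, S. Boyd. Bounding duality gap for separable problems with linear constraints. *Comput. Optim. Appl.*, 2016.
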